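# How Much Must an Explorer Remember? A Sharp Size–Radius Trade-off for Incremental Autonomous Exploration in MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that solves incremental autonomous exploration ends with one policy for each of the $n$ states that it can incrementally reach in $L$ expected steps. These policies fill $n^2$ table entries, whereas in a deterministic environment a shortest-path tree with $n$ entries would do. We ask what replaces this tree under stochastic dynamics. The answer is a staircase whose steps lie at the powers of $L$. For every $k$, our algorithm `Relay` stores $kn^{1+1/k}$ entries and reaches each goal in fewer than $(L+1)^k$ expected steps. Conversely, for fixed $k$ and $L$, and with $n^{1/k}$ actions, any representation that guarantees a fixed travel time below $(L-2k-3)^{k+1}$ needs $\Omega(n^{1+1/k})$ bits. This lower bound is unconditional, and it allows unlimited computation and learning at test time. We also determine the exponent when there are fewer actions, and we show that a bounded branching factor moves the steps only by powers of $\log n$. `Relay` can be built from the samples that `DisCo` has already collected.

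## 1 Introduction

An agent that explores without rewards must keep what it learns in a form that it can later act on. In practice it keeps a goal-conditioned network [11], an archive of routes [10], or a graph of landmarks [8, 9]. Each of these is meant to be much smaller than a separate policy for every goal.

Incremental autonomous exploration, introduced by Lim and Auer [1], makes precise what has to be learned. The agent must find every state that is incrementally controllable within $L$ expected steps of a start state, together with a policy that reaches it. Tarbouriech, Pirotta, Valko and Lazaric [2] sharpened the objective and gave the model-based algorithm `DisCo`. Cai, Ma and Du [3] and Chen, Tirinzoni, Lazaric and Pirotta [4] then brought the leading term of the sample complexity down to the minimax rate, under a growth condition and an identifiability condition respectively. All of these algorithms return one table per goal, so their output is quadratic in the number $n$ of controllable states. Their deterministic ancestor, breadth-first search, returns a tree.

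In this paper we ask: **how many bits does an agent need in order to reach every incrementally $L$-controllable state within $R$ expected steps?** We call $R$ the *radius*. Our contributions are the following.

- We design `Relay`, which reaches each goal by chaining at most $k$ stored policies. It uses $kn^{1+1/k}$ table entries, for any number of actions, and has radius below $(L+1)^k$. The same tables serve all smaller values of $L$ simultaneously.
- We prove that the exponent $1+1/k$ cannot be improved until the radius reaches $(L-O(k))^{k+1}$. Hence the best radius attainable with $n^{1+\gamma}$ bits is $(1+o(1))L^{\lceil 1/\gamma\rceil}$, for $\gamma\in(0,1)$ with $1/\gamma$ not an integer.
- We determine the effect of the number of actions and of the branching factor $\Gamma$ from [2]. With $n^\alpha$ actions, the exponent becomes $1+\min\{\alpha,1/k\}$. With a large enough constant $\Gamma$, the step at $L^{k+1}$ moves to $\Theta(L^{k+1}/\log^k n)$.
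- We show that `Relay` needs no samples beyond those of `DisCo`, and that it extends to MDPs of bounded diameter without a reset action.

**Earlier work.** The closest precursors are Kaelbling's landmark method [5] and the airport hierarchy of Moore, Baird and Kaelbling [6]. The latter already avoids quadratic storage by giving a few goals large tables and most goals small ones. Related abstractions appear in [7–9]. To our knowledge, none of these works gives a worst-case trade-off between size and travel time for general stochastic dynamics, or a lower bound. Conditional quadratic lower bounds are known for the *time* needed to decide reachability of many goals in an MDP [14].

For undirected graphs, trade-offs between space and stretch are classical [12, 13], and we take our random ranks from Thorup and Zwick [12]. Growing a policy's domain backward from its goal is the idea behind skill chaining [15]. The last step of our lower bound is the multi-instance method for algorithms with advice [16, 17]. What we add to these is a guarantee that backward growth never gets stuck (Lemma 1), and a family of MDPs on which the resulting loss is exactly right.

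## 2 Incremental Exploration and the Size of Its Output

### 2.1 Incrementally Controllable States

Let $M=\langle\mathcal S,\mathcal A,p,s_0\rangle$ be a finite MDP without rewards, and let $A=|\mathcal A|$. As in [1, 2], we assume the following.

**Assumption 1.** There is an action RESET that leads from every state to $s_0$ with probability one.

We write $v_\pi(s\to g)$ for the expected number of steps that policy $\pi$ takes to hit $g$ from $s$. A policy is *restricted on* $\mathcal X$ if it plays RESET outside $\mathcal X$. Let $V^\star_{\mathcal X}(s_0\to g)$ be the least value of $v_\pi(s_0\to g)$ among such policies. When it is finite, a single deterministic stationary restricted policy $\pi$ is optimal from all starting states [19]. Since resetting is allowed, this policy satisfies

$$v_\pi(s\to g)\le V^\star_{\mathcal X}(s_0\to g)+1\qquad\text{for all }s\in\mathcal S.\tag{1}$$

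**Definition 1.** A state $g$ is *incrementally $L$-controllable* if there is a sequence $s_0,s_1,\dots,s_i=g$ such that $V^\star_{\{s_0,\dots,s_{j-1}\}}(s_0\to s_j)\le L$ for $1\le j\le i$. The set of these states is $\mathcal S_L^{\to}$. The *incremental distance* of $g$ is $\lambda(g):=\min\{l\ge1:g\in\mathcal S_l^{\to}\}$.

This is equivalent to the definition by partial orders in [1, 2]. The incremental distance is the benchmark of the objective AX′ in [2, App. A]. The branching factor $\Gamma_{\mathcal X}$ is the largest number of states of $\mathcal X$ in the support of $p(\cdot|s,a)$, over $(s,a)\in\mathcal X\times\mathcal A$.

### 2.2 Size and Radius

We put no restriction on how policies are represented.

**Definition 2.** Fix $L$ and a class of MDPs with common $\mathcal S$, $\mathcal A$ and $s_0$. A *code of length $B$* maps each string $\omega\in\{0,1\}^B$ and each goal $g$ to a policy $\pi_{\omega,g}$, which may be randomized and history-dependent. A string $\omega$ *serves $M$ within $R$* if, in $M$,

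$$v_{\pi_{\omega,g}}(s_0\to g)\le R\qquad\text{for all }g\in\mathcal S_L^{\to}.$$

The code has *radius $R$* if every MDP in the class is served within $R$ by some string. We write $B(n,A,L,R)$ for the least length of a code of radius $R$ for all MDPs with $n$ states and $A$ actions.

The string may hold tables, samples or network weights, and it may be chosen with full knowledge of $p$. The policy may plan and learn on its way to the goal. The objective AX$_L$ of [1, 2] corresponds to $R=L+\varepsilon$.

## 3 The `Relay` Algorithm

The input is an integer $k\ge1$, a set $\mathcal K\ni s_0$ of $n$ states, and a function $\lambda:\mathcal K\to[1,\infty)$ that is minimal at $s_0$. Let $\mathcal K_g:=\{s\in\mathcal K:\lambda(s)\le\lambda(g)\}$. We call $(\mathcal K,\lambda)$ *admissible* if

$$V^\star_{\mathcal K_g}(s_0\to g)\le\lambda(g)\qquad\text{for all }g\in\mathcal K.$$

The main example is $\mathcal K=\mathcal S_L^\to$ with the incremental distance, for which $\mathcal K_g=\mathcal S^\to_{\lambda(g)}$. Another is the set returned by `DisCo`, with $\lambda\equiv L+\varepsilon$. We let $\pi_g$ be an optimal policy restricted on $\mathcal K_g$, as in Eq. 1. For now $p$ is known; Section 4.3 removes this assumption.

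`Relay` keeps only a fragment of most policies $\pi_g$.

**Definition 3.** Let $D\subseteq\mathcal K_g$ contain $g$ but not $s_0$, and let $s\notin D$. The *leg* from $s$ to $g$ through $D$ starts at $s$ and follows $\pi_g$. It *succeeds* on arriving at $g$, and it *fails* on arriving at any state outside $D$, including $s$. Its success probability is $h(s)$ and its expected number of steps is $\ell(s)$.

A leg can be executed from the values of $\pi_g$ on $\{s\}\cup D\setminus\{g\}$. Both $h$ and $\ell$ depend on $(g,D)$ and are found by solving linear systems.

> **Algorithm 1: `Relay`**
>
> **① Backward sequences.** For each $g\in\mathcal K\setminus\{s_0\}$, set $x_0=g$. While $x_i\ne s_0$, take $D=\{x_0,\dots,x_i\}$ and let $x_{i+1}$ maximize $h(s)/(\lambda(g)+\ell(s))$ over $s\in\mathcal K_g\setminus D$.
>
> **② Ranks.** Give each $g\ne s_0$ an independent rank $r(g)\in\{1,\dots,k\}$, with $\mathbb P(r(g)>j)=n^{-j/k}$ for $0\le j<k$. Set $r(s_0)=k+1$.
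>
> **③ Tables.** If $r(g)=k$, store $\pi_g$ on $\mathcal K_g$. If $r(g)<k$, let the *parent* of $g$ be the first state $x_i$ in its backward sequence with $r(x_i)>r(g)$. Store $\pi_g$ on $x_1,\dots,x_i$. This describes the leg from $x_i$ to $g$ through $\{x_0,\dots,x_{i-1}\}$.
>
> **④ Execution.** The procedure $\mathrm{Reach}(g)$ starts at $s_0$.
> - If $g=s_0$, it does nothing.
> - If $r(g)=k$, it runs $\pi_g$ until $g$ is reached.
> - Otherwise it calls Reach on the parent of $g$ and then runs the stored leg. If the leg fails, it plays RESET and starts again.

A table *entry* is a triple (goal, state, action), which takes $O(\log(|\mathcal S|A))$ bits. Ranks increase from a goal to its parent, so the route to any goal uses at most $k$ tables. The construction takes polynomial time, and execution consists of table lookups with no planning.

## 4 Analysis of the Size–Radius Trade-off

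Our main result determines the optimal size up to logarithmic factors.

**Theorem 1.** *Fix an integer $k\ge1$ and a real $\alpha>0$. Let $c=2k+3$ if $\alpha\ge1/k$, and $c=2/\alpha+5$ otherwise. Fix $L\ge c+1$ and $R$ with*

$$(L+1)^k\le R<(L-c)^{k+1}.$$

*Then there are $C_1,C_2>0$, depending only on $k,\alpha,L,R$, such that for all large $n$,*

$$C_1\,n^{1+\min\{\alpha,1/k\}}\;\le\;B(n,\lceil n^\alpha\rceil,L,R)\;\le\;C_2\,n^{1+\min\{\alpha,1/k\}}\log^2n .$$

For large $L$ and $A=n$, the first steps of the staircase are as follows.

| Radius, up to factors $1+O(1/L)$ | Bits, up to logarithms |
|---|---|
| from $L$ to $L^2$ | $n^2$ |
| from $L^2$ to $L^3$ | $n^{3/2}$ |
| from $L^3$ to $L^4$ | $n^{4/3}$ |

Theorem 1 rests on two non-asymptotic results. The first is the guarantee of `Relay`. The ambient state space enters it only through the length of state names.

**Theorem 2.** *Let $(\mathcal K,\lambda)$ be admissible, with $|\mathcal K|=n$.*

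*(a) `Relay` stores at most $kn^{1+1/k}$ entries in expectation. For every outcome of the ranks, it reaches each $g\in\mathcal K$ in at most $(\lambda(g)+1)^k-1$ expected steps.*

*(b) Let $\Gamma\ge\max\{2,\Gamma_{\mathcal K}\}$ and let $t\ge1$ be an integer. A variant of `Relay` stores at most $2k\Gamma^tn^{1+1/k}$ entries in expectation. For every outcome of the ranks, it reaches each $g\in\mathcal K$ in an expected number of steps at most*

$$k(\lambda(g)+1)\Big(1+\frac{\lambda(g)+1}{t}\Big)^{k-1}.$$

The second is the lower bound. Its basic case is $t=1$, $d=0$, $F=1$. The parameter $t$ reduces the branching factor, and $F$ reduces the number of actions relative to the number of states.

**Theorem 3.** *Let $k,t\ge1$, $b\ge2$ and $d\ge0$ be integers, let $q=b^t$, and let $1\le F\le q^d$ be an integer. Let $\eta\in(0,1)$ and $\Lambda=1+\ln(4/\eta)$. Suppose that $L_0:=L-2(k+d+1)-t\ge t$, and set*

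$$R_0:=\frac{L_0^{k+1}}{t^k},\qquad m:=\Big\lceil\frac{8\Lambda^2R_0}{\eta}\Big\rceil .$$

*There is a class of MDPs with at most $6kFq^k$ states, all incrementally $L$-controllable, with $qm+1$ actions and branching factor at most $b^k+1$, for which every code of radius $(1-\eta)R_0$ has length at least*

$$\frac{\eta^2}{16\Lambda^4R_0^2}\,Fq^{k+1}.$$

### 4.1 Proof Sketch of Theorem 1

Complete proofs are in Appendices A–C.

**Each leg costs a factor $L+1$.** Cut a trajectory of $\pi_g$ at its visits outside $D$. The pieces are legs. There are at most $L$ of them on average, and exactly one succeeds. So, whatever $D$ is, some new state has a leg with success probability at least $1/L$. Forward growth has no such property: a state can be $L$-controllable without being incrementally $L$-controllable [2, Fig. 1].

**Each rank costs $n^{1+1/k}$ entries.** About $n^{1-(j-1)/k}$ goals have rank $j$. Each of them meets a state of higher rank after about $n^{j/k}$ backward steps.

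**No representation does better.** We arrange clouds of states along a $q$-ary tree of depth $k$. Leaving a cloud toward a child requires a password that depends on the current state, and it succeeds with probability about $1/L$. An agent that knows all the passwords for this child can enter the cloud at random and keep trying, which takes about $L$ steps. An agent that knows few of them must enter at a state of its own choice. That is possible only from the preceding cloud, and the agent then gets one try. Each depth holds $q^{k+1}\approx n^{1+1/k}$ passwords. With much less memory, a typical leaf requires $k+1$ consecutive successes, counting one to enter the tree.

### 4.2 Comparison with Earlier Results

For $L\ge9$, the case $k=1$, $\alpha=1$ shows that the quadratic output of [1–4] is unavoidable at the radius they target. At radius $(L+1)^2$ it can always be reduced to $O(n^{3/2})$ entries.

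The exponent $1+1/k$ is that of the distance oracles of Thorup and Zwick [12], but the problem differs in three ways.

- Their trade-off concerns all pairs of vertices. Ours appears with a single source, where a graph needs only a tree.
- Their stretch is $2k-1$. Ours is about $L^{k-1}$, because a failed leg forces the agent to repeat the earlier ones.
- Their matching lower bound relies, for general $k$, on the girth conjecture of Erdős. Theorem 3 needs no conjecture.

The sample complexity of `DisCo` improves when the branching factor is small, and $\Gamma=1$ over the whole state space gives a tree. One might therefore expect sparse dynamics to remove the staircase. The next result shows that they save only one logarithm per leg.

**Corollary 1.** *Fix $k\ge1$ and $\frac1{k+1}<\gamma<\frac1k$. Let $n\to\infty$ with $L=n^{o(1)}$. Let $R^\star$ be the infimum of the radii of codes of length $\lfloor n^{1+\gamma}\rfloor$ for MDPs with $n$ states and $n$ actions.*

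*(a) If $L\to\infty$, then $R^\star=(1+o(1))L^{k+1}$.*

*(b) If the class is limited to branching factor at most a fixed $\Gamma\ge2^k+1$, and $L\ge3\log_2n$, then $R^\star=\Theta(L^{k+1}/\log^kn)$.*

### 4.3 Building `Relay` from the Samples of `DisCo`

`Relay` tolerates errors in the model.

**Corollary 2.** *Let $\bar L\ge1$ and $\mathcal K\ni s_0$, and suppose $V^\star_{\mathcal K}(s_0\to g)\le\bar L$ for all $g\in\mathcal K$. Let $\hat p$ be a kernel satisfying Assumption 1 and*

$$\sum_{y\in\mathcal K}|\hat p(y|s,a)-p(y|s,a)|\le\zeta\qquad\text{for all }(s,a)\in\mathcal K\times\mathcal A,$$

*where $\kappa:=\zeta(\bar L+1)^2<1/2$. Run `Relay` on $\hat p$ with $\lambda\equiv\bar L/(1-\zeta(\bar L+1))$. It stores at most $k|\mathcal K|^{1+1/k}$ entries in expectation, and in the true MDP it reaches every $g\in\mathcal K$ in at most $(1-2\kappa)^{-3k}(\bar L+1)^k$ expected steps.*

For $\varepsilon\le1$, the analysis in [2, App. D.4–D.5] shows that with probability at least $1-\delta$, `DisCo` ends with a set $\mathcal S_L^\to\subseteq\mathcal K\subseteq\mathcal S^\to_{L+\varepsilon}$ and an empirical model satisfying these hypotheses for

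$$\bar L=L+\varepsilon,\qquad\zeta=\frac{\varepsilon}{6(L+1+\varepsilon)(L+\varepsilon/3)} .$$

These values give $\kappa\le3\varepsilon/8$. So, with no further interaction, its output can be replaced by $k|\mathcal S^\to_{L+\varepsilon}|^{1+1/k}$ entries with radius $\big((1+O(\varepsilon))(L+1)\big)^k$.

## 5 Conclusion and Extensions

**MDPs without a reset.** The construction also gives routing between all pairs of states.

**Corollary 3.** *Consider an MDP with $n\ge2$ states, not necessarily satisfying Assumption 1, in which every state can be reached from every other in at most $\Delta$ expected steps. Then $kn^{1+1/k}+n$ entries suffice to travel between any two states in at most $2\Delta(\Delta+1)^{k-1}$ expected steps.*

The MDPs of Theorem 3 have $\Delta\le L+1$. The same staircase therefore holds in terms of the diameter, with each step located up to a factor $2+o(1)$.

**Connections to deep RL.** An archive that extends stored routes, as in Go-Explore [10], resembles a shortest-path tree. Under stochastic dynamics with many actions, Theorem 3 shows that no memory of size $n^{1+o(1)}$ can guarantee a radius bounded by a fixed power of $L$. This holds equally for a network with that many bits. Theorem 2 shows that a shallow hierarchy of subgoals is, in the worst case, essentially as good as any other representation.

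**Future work.** Our bounds leave open the narrow windows between $(L-c)^k$ and $(L+1)^k$. Theorem 3 also loses a factor $R_0^2$ in size, so it determines the exponent only when $L=n^{o(1)}$. Finally, we do not know whether the tables can be built in time close to their size.

# Appendix

## A Proof of Theorem 2 (Guarantee of `Relay`)

When a goal $g$ is fixed, we write $\lambda$ for $\lambda(g)$.

### A.1 Backward Growth Never Gets Stuck

**Lemma 1.** *Let $D\subseteq\mathcal K_g$ contain $g$ but not $s_0$. Then some $s\in\mathcal K_g\setminus D$ satisfies*

$$\lambda+\ell(s)\le\lambda(\lambda+1)\,h(s).\tag{2}$$

*Proof.* Run $\pi_g$ from $X_0=s_0$ until the hitting time $\tau$ of $g$. Cut the trajectory at every time $i<\tau$ with $X_i\notin D$. Time $0$ is such a time, so the pieces cover the trajectory. Each piece is a leg, and only the last one succeeds.

For $s\notin D$, let $G(s)$ be the expected number of times $i<\tau$ with $X_i=s$. The Markov property gives

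$$\sum_{s\notin D}G(s)h(s)=1,\qquad\sum_{s\notin D}G(s)\ell(s)=\mathbb E\tau\le\lambda,\qquad\sum_{s\notin D}G(s)\le\mathbb E\tau\le\lambda .$$

Therefore

$$\sum_{s\notin D}G(s)\big(\lambda+\ell(s)\big)\le\lambda(\lambda+1)\sum_{s\notin D}G(s)h(s),$$

and some $s\notin D$ satisfies Eq. 2. This state has $h(s)>0$. A state outside $\mathcal K_g$ resets to $s_0\notin D$ and so has $h=0$. Hence $s\in\mathcal K_g$. ∎

Every state chosen in step ① thus satisfies Eq. 2, and so does every stored leg. Each backward sequence ends at $s_0$, because $\mathcal K_g$ is finite.

### A.2 Proof of Part (a)

**Size.** The backward sequences do not depend on the ranks. Condition on $r(g)=j<k$. Each state after $g$ in its sequence has rank above $j$ with probability at least $n^{-j/k}$, independently of the others. The index $i$ of the parent, which is the size of the table, therefore has mean at most $n^{j/k}$. For $j=k$, the table has at most $n=n^{j/k}$ entries. The expected total is at most

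$$n\sum_{j=1}^kn^{-(j-1)/k}\,n^{j/k}=kn^{1+1/k}.$$

**Radius.** Let $U(g)$ be one plus the expected duration of $\mathrm{Reach}(g)$, so that $U(s_0)=1$. This duration is an upper bound on the hitting time of $g$. We prove by downward induction on the rank that

$$U(g)\le(\lambda(g)+1)^{k-r(g)+1}.$$

This is clear for ranks $k+1$ and $k$. Let $r(g)=j<k$, let $x$ be the parent of $g$, and let $h,\ell$ describe the stored leg. Each attempt calls $\mathrm{Reach}(x)$ and runs the leg. With probability $1-h$ it then resets and starts afresh. Hence

$$U(g)-1=\frac{(U(x)-1)+\ell+(1-h)}{h},\qquad\text{that is,}\qquad U(g)=\frac{U(x)+\ell}{h}.\tag{3}$$

Since $\lambda(x)\le\lambda$ and $r(x)>j$, we have $U(x)\le\bar U:=(\lambda+1)^{k-j}$. Also $\bar U\ge\lambda$. By Eq. 2,

$$U(g)\le\frac{\bar U+\ell}{h}\le\frac{\bar U}{\lambda}\cdot\frac{\lambda+\ell}{h}\le\bar U(\lambda+1).\qquad∎$$

### A.3 Proof of Part (b)

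A *$t$-leg* from $s\notin D$ follows $\pi_g$ until it arrives at $g$, which is a success, or arrives outside $D$ for the $t$-th time, which is a failure. In other words, it runs up to $t$ consecutive legs. Let $h_t(s)$ be its success probability, with $h_0:=0$. By Eq. 1, its expected length is at most $\lambda+1$.

**Lemma 2.** *For $D$ as in Lemma 1, some $s\in\mathcal K_g\setminus D$ has $h_t(s)\ge1/\mu$, where $\mu:=1+(\lambda+1)/t$.*

*Proof.* Let $J$ be the number of pieces in the proof of Lemma 1. Then

$$\sum_{s\notin D}G(s)=\mathbb EJ,\qquad\sum_{s\notin D}G(s)h_t(s)=\mathbb E\min\{J,t\}.$$

At the start of piece $t+1$, the number of pieces remaining is at most the number of steps remaining. By Eq. 1 and the strong Markov property,

$$\mathbb E(J-t)^+\le(\lambda+1)\,\mathbb P(J>t)\le\frac{\lambda+1}{t}\,\mathbb E\min\{J,t\}.$$

Thus $\mathbb EJ\le\mu\,\mathbb E\min\{J,t\}$, and some $s\notin D$ has $h_t(s)\ge1/\mu$. If $s\notin\mathcal K_g$, its first leg is a reset, so $h_t(s)=h_{t-1}(s_0)\le h_t(s_0)$. In that case we take $s_0$ instead. ∎

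The variant of `Relay` maximizes $h_t$ in step ① and uses $t$-legs in steps ③ and ④.

**Radius.** Eq. 3 now gives $U(g)\le\mu\,(U(x)+\lambda+1)$. By downward induction on $j=r(g)$, we obtain $U(g)\le(k-j+1)(\lambda+1)\mu^{k-j}$.

**Size.** Let $x_i$ be the parent of $g$. We store $\pi_g$ at every state of $\mathcal K_g$ where the $t$-leg can act, and we mark the states that lie in $D$. At any other state it meets, $\pi_g$ plays RESET.

Suppose the $t$-leg acts at $y\in\mathcal K_g$, and go back to its latest visit to $\{x_1,\dots,x_i,s_0\}$. All later states up to $y$ are outside $D$, so there are at most $t-1$ of them. They all lie in $\mathcal K_g$, since a state outside $\mathcal K_g$ is followed by $s_0$. The table therefore has at most

$$(i+1)(1+\Gamma+\dots+\Gamma^{t-1})\le2i\,\Gamma^t$$

entries. The computation in A.2 completes the proof. ∎

## B Proof of Theorem 3 (Lower Bound)

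Set $\theta:=1/L_0$ and $\rho:=\theta(t\theta)^k=1/R_0$. Both are at most $1$. We write $[q]=\{1,\dots,q\}$.

### B.1 The Hard MDPs

The actions are RESET and the pairs $(a,c)\in[q]\times[m]$. We call $a$ the *direction* and $c$ the *password*.

A *menu* is a deterministic tree of states, navigated by directions, that lets the agent move to any one of a given set of destinations. With at most $q^e$ destinations and $e\ge1$, it can be built with depth at most $e$, and with no more states of its own than destinations.

Take a forest of $F$ complete $q$-ary trees of depth $k$. Write $ua$ for the $a$-th child of a node $u$. Apart from $s_0$ and the menus, there are two kinds of states.

- Each node $u$ has a *gate* $z_u$. All roots share one gate, $z_*$.
- Each node $u$ of depth $j<k$ has a *cloud* $C_u$. It consists of the pairs $(u,w)$, where $w$ is a word of length at most $t$ over an alphabet $\Sigma_j$ of $b^{k-j}$ letters. The state is *full* if $|w|=t$. The cloud has $q^{k-j}$ full states and at most $2q^{k-j}$ states in all.

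A *lock* is a triple $(u,w,a)$ with $(u,w)$ full and $a\in[q]$. Each depth $j<k$ has exactly

$$N:=Fq^j\cdot q^{k-j}\cdot q=Fq^{k+1}$$

locks. For each assignment $\sigma$ of passwords to locks, the MDP $M_\sigma$ has the following transitions.

1. At $s_0$, direction 1 leads to $z_*$ with probability $\theta$, and otherwise stays at $s_0$.
2. At $s_0$, direction 2 leads to a menu whose destinations are the empty-word states $(u,\varnothing)$ of all clouds.
3. Each gate $z$ of a non-leaf node is the root of a menu. Its destinations are all states of the clouds $C_u$ with $z_u=z$.
4. At a cloud state that is not full, every action other than RESET appends a uniformly random letter to the word.
5. At a full state $(u,w)$, the action $(a,\sigma(u,w,a))$ leads to $z_{ua}$ with probability $\theta$. With the remaining probability, and always when the password is wrong, the first letter of $w$ is deleted and a uniformly random letter is appended.

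All transitions not listed lead to $s_0$.

**Lemma 3.** *$M_\sigma$ has at most $6kFq^k$ states and branching factor at most $b^k+1$. All its states are incrementally $L$-controllable.*

*Proof.* The clouds have at most $2kFq^k$ states. So do the gate menus, including their roots. There are $Fq^k$ leaf gates. The state $s_0$ and its menu account for at most $Fq^k$ more. The total is at most $(4k+2)Fq^k\le 6kFq^k$. The bound on the branching factor follows from the rules.

Put $e=k+d+1$. Every $(u,\varnothing)$ can be reached from $s_0$ in at most $e$ steps, and every gate menu has depth at most $e$.

Order the states as follows. First come $s_0$ and its menu. Then, for $j=0,1,\dots,k$, come the gates of depth $j$, their menus and their clouds. Menus are listed from the root down.

The gate $z_*$ is reached in $1/\theta$ expected steps. To reach $z_{ua}$, go to $(u,\varnothing)$ through the menu of $s_0$, fill the word, and play the correct password for direction $a$ until it succeeds. This takes at most $e+t+1/\theta$ expected steps and uses only $s_0$, its menu and $C_u$. From a gate, any state of its menu or clouds takes at most $e$ further steps. Each of these policies is stationary and restricted on earlier states, and $2e+t+1/\theta=L$. ∎

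### B.2 A Single Goal When Few Passwords Are Known

**Lemma 4.** *Fix a set $Q$ of locks and their passwords, and draw all other passwords independently and uniformly. Draw an independent uniform leaf $g$. Run from $s_0$ any policy that may depend on $g$ and the fixed passwords, and let $\tau$ be the hitting time of $z_g$. Then, for every integer $T\ge1$,*

$$\mathbb E\min\{\tau,T\}\ge\frac{1-(1-\rho)^T}{\rho}-T\Big(\frac Tm+\frac{T|Q|}{N}\Big).$$

*Proof.* Let $u_0,\dots,u_k=g$ be the path from a root to $g$, with $u_{j+1}=u_ja_{j+1}$. For each depth $j<k$, draw in advance independent uniform letters $\xi^j_1,\xi^j_2,\dots\in\Sigma_j$. If step $i$ appends a letter in a cloud of depth $j$, it appends $\xi^j_i$. This does not change the law of the run.

*Two unlikely events.* Let $E_1$ be the event that, within $T$ steps, the policy plays the correct password of a lock outside $Q$. Compare the run with one in which these locks reject every password. That run is independent of their passwords and makes at most $T$ guesses. The two runs agree up to the first correct guess. Hence $\mathbb P(E_1)\le T/m$.

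Let $E_2$ be the event that

$$\big(u_j,\ \xi^j_{i-t+1}\cdots\xi^j_i,\ a_{j+1}\big)\in Q\qquad\text{for some }j<k\text{ and }t\le i<T.$$

For fixed $i$ and $j$, this lock is uniform among the $N$ locks of depth $j$. Summing over $j$ and then over $i$ gives $\mathbb P(E_2)\le T|Q|/N$.

*Blocking late crossings.* A *crossing* is a step from some $C_{u_j}$ to $z_{u_{j+1}}$. Call it *late* if each of the preceding $t$ steps appended a letter in $C_{u_j}$. At a late crossing in step $i+1\le T$, the current word is $\xi^j_{i-t+1}\cdots\xi^j_i$ and the password is correct. So $E_1\cup E_2$ occurs.

Define a modified run, with the same randomness, in which every late crossing is replaced by the outcome of a wrong password. Let $\tau'$ be its hitting time of $z_g$. Outside $E_1\cup E_2$, the two runs agree for $T$ steps. Thus

$$\mathbb E\min\{\tau,T\}\ge\mathbb E\min\{\tau',T\}-T\,\mathbb P(E_1\cup E_2).$$

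*The modified run is slow.* Split it into excursions at its visits to $s_0$. Within an excursion, a cloud that has been left cannot be entered again.

A stay in $C_{u_j}$ that begins at the empty word needs $t$ appends to become full, so it cannot end in a crossing. A stay that does end in a crossing must therefore begin from the menu of $z_{u_j}$, and it must cross in one of its first $t$ steps.

Working back from $z_g$, a successful excursion must move to $z_*$ in its first step. It must then cross each of $C_{u_0},\dots,C_{u_{k-1}}$ within $t$ steps of entering it. Given the past, the first event has probability at most $\theta$, and each of the other $k$ has probability at most $t\theta$.

So each excursion succeeds with conditional probability at most $\rho$. Every excursion takes at least one step, whence $\mathbb P(\tau'>i)\ge(1-\rho)^i$. Summing over $0\le i<T$ completes the proof. ∎

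### B.3 From Known Passwords to Arbitrary Codes

Set

$$R=\frac{1-\eta}{\rho},\qquad R'=\frac{1-\eta/2}{\rho},\qquad T=\Big\lceil\frac{\ln(4/\eta)}{\rho}\Big\rceil,\qquad\beta=\frac{\eta}{8\rho T},\qquad I=\Big\lceil\frac{\beta N}{T^2}\Big\rceil .$$

These choices give

$$R'<T\le\frac\Lambda\rho,\qquad\beta\ge\frac{\eta}{8\Lambda},\qquad\frac Tm\le\beta,\qquad R'-R=4\beta T.$$

Fix a code of length $B$ and radius $R$, and fix one string $\omega$. Draw $\sigma$ uniformly, and draw independent uniform leaves $g_1,\dots,g_I$. For each $i$, run $\pi_{\omega,z_{g_i}}$ in $M_\sigma$ for $T$ steps from $s_0$, with fresh randomness. Let $\tau_i$ be its hitting time of $z_{g_i}$, and put

$$Y_i:=1-\frac{\min\{\tau_i,T\}}{T}\in[0,1].$$

We bound $\mathbb E\prod_iY_i$ from both sides.

*From above.* Let $Q_i$ be the set of locks tried in the first $i-1$ runs. Then $|Q_i|\le(I-1)T$, so $T|Q_i|/N\le\beta$. Those runs depend on $\sigma$ only through the locks they try. Given the runs and the passwords of $Q_i$, the other passwords are therefore still independent and uniform. By Lemma 4, the conditional mean of $\min\{\tau_i,T\}$ is at least

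$$\frac{1-\eta/4}{\rho}-2\beta T=R'.$$

Hence $\mathbb E\prod_iY_i\le(1-R'/T)^I$.

*From below.* Given $\sigma$, the $Y_i$ are independent. By Lemma 3, every leaf gate lies in $\mathcal S_L^\to$. So if $\omega$ serves $M_\sigma$ within $R$, each $Y_i$ has conditional mean at least $1-R/T$. Hence

$$\mathbb E\prod_iY_i\ge\mathbb P(\omega\text{ serves }M_\sigma)\,(1-R/T)^I.$$

Combining the two bounds,

$$\mathbb P(\omega\text{ serves }M_\sigma)\le\Big(1-\frac{R'-R}{T-R}\Big)^I\le\exp(-4\beta I).$$

Every $M_\sigma$ is served by one of the $2^B$ strings, so $2^B\ge\exp(4\beta I)$. It follows that

$$B\ge4\beta I\ge\frac{4\beta^2N}{T^2}\ge\frac{\eta^2\rho^2N}{16\Lambda^4}.\qquad∎$$

## C Proofs of Theorem 1 and Corollary 1

### C.1 Storing Samples When There Are Few Actions

The next lemma is a routine combination of phased value iteration [18] with the restarting policies of [1].

**Lemma 5.** *For $L\ge 1$ and $\varepsilon\in(0,1]$, we have $B(n,A,L,L+\varepsilon)\le nA\log^2(2nA)\cdot\mathrm{poly}(L/\varepsilon)$.*

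*Proof.* Let $H=\lceil L+1+2(L+1)(L+2)/\varepsilon\rceil$. For each of $H$ stages and each pair $(s,a)$, store $\nu$ independent samples from $p(\cdot|s,a)$. Given a goal $g$ with hitting time $\tau$, the decoder minimizes $\mathbb E\min\{\tau,H\}$ by backward induction, using at each stage the samples of that stage.

These samples are independent of the value vector computed for the next stage, whose entries lie in $[0,H]$. Take $\nu=O(H^4\varepsilon^{-2}\log(2nAH))$. By Hoeffding's inequality and a union bound over goals, stages and pairs, some outcome of the samples puts every empirical backup within $\varepsilon/(4H)$ of the exact backup of the same vector. We store such an outcome.

By induction over the stages, the computed value is within $\varepsilon/4$ of both the optimal value and the true value of the computed policy. For $g\in\mathcal S_L^\to$, this policy therefore has $u:=\mathbb E\min\{\tau,H\}\le L+\varepsilon/2$. Its failure probability is $f:=\mathbb P(\tau>H)\le u/H$. If we reset and restart after each failure, the expected hitting time is at most

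$$\frac{u+f}{1-f}\le u+\frac{u(u+1)}{H-u}\le L+\varepsilon .$$

The samples occupy $nAH\nu\lceil\log_2n\rceil$ bits. ∎

### C.2 Proof of Theorem 1

Let $A=\lceil n^\alpha\rceil$.

**Upper bound.** Apply Theorem 2(a) to $\mathcal S_L^\to$, and fix ranks for which the size is at most its expectation. This gives a code of radius at most $R$ and length $O(n^{1+1/k}\log n)$. Lemma 5 with $\varepsilon=1$ gives another, of length $O(n^{1+\alpha}\log^2n)$. We use the shorter one.

**Lower bound.** Apply Theorem 3 with $t=1$, so that $b=q$. Take $d=0$ if $\alpha\ge1/k$, and $d=\lfloor1/\alpha\rfloor+1-k$ otherwise. In both cases $L_0\ge L-c\ge1$, so $R_0>R$. Fix $\eta$ with $R\le(1-\eta)R_0$. Then $m$ does not depend on $n$.

- If $\alpha\ge1/k$, take $F=1$ and $q=\lfloor\min\{(n/(6k))^{1/k},(A-1)/m\}\rfloor=\Theta(n^{1/k})$.
- If $\alpha<1/k$, take $q=\lfloor(A-1)/m\rfloor=\Theta(n^\alpha)$ and $F=\lfloor n/(6kq^k)\rfloor$. For large $n$ we have $1\le F\le q^d$, since $\alpha k<1<\alpha(k+d)$.

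In both cases $Fq^{k+1}=\Theta(n^{1+\min\{\alpha,1/k\}})$. We pad the MDPs to exactly $n$ states and $A$ actions with unreachable states and copies of RESET. This does not affect the argument of Appendix B. ∎

### C.3 Proof of Corollary 1

**Upper bounds.** Use Theorem 2 with $k+1$ in place of $k$. Part (a) gives length $O(n^{1+1/(k+1)}\log n)=o(n^{1+\gamma})$ and radius $(L+1)^{k+1}$. For bounded branching, use part (b) with

$$t=\Big\lfloor\frac12\Big(\gamma-\frac1{k+1}\Big)\log_\Gamma n\Big\rfloor .$$

The length is again $o(n^{1+\gamma})$. Since $L\ge3\log_2n$, the radius is $O(L^{k+1}/\log^kn)$.

**Lower bounds.** Fix $\delta>0$ with $(1-\delta)(1+1/k)>1+\gamma$. Use Theorem 3 with $d=0$, $F=1$, a fixed $\eta$, and $q=\Theta(n^{(1-\delta)/k})$. Both $R_0$ and $m$ are $n^{o(1)}$. For large $n$, the MDPs therefore have at most $n$ states and $n$ actions, and the lower bound on the length exceeds $n^{1+\gamma}$. So $R^\star\ge(1-\eta)R_0$.

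For (a), take $t=1$. Then $R_0=(1-o(1))L^{k+1}$, and $\eta$ is arbitrary.

For (b), take $b=2$ and $t=\lfloor\frac{1-\delta}{k}\log_2n\rfloor$. The branching factor is at most $2^k+1$. For large $n$ we have $L_0\ge L/2\ge t$, so $R_0=\Omega(L^{k+1}/\log^kn)$. ∎

## D Proofs of Corollaries 2 and 3

### D.1 Proof of Corollary 2

We use the standard drift bound: if a nonnegative function $V$ decreases in expectation by at least $a>0$ at each step before a stopping time, then the expected stopping time is at most the initial value of $V$ divided by $a$.

Put $\hat L=\bar L/(1-\zeta(\bar L+1))$. Since $\zeta(\bar L+1)\le\kappa/2$ and $\kappa<1/2$,

$$\hat L+1\le\frac{\bar L+1}{1-\kappa/2},\qquad\zeta(\hat L+1)^2\le2\kappa .$$

**Admissibility.** Let $V$ be the true value function of the optimal policy for $g$ restricted on $\mathcal K$. It lies in $[0,\bar L+1]$ and is constant outside $\mathcal K$. Its one-step expectations under $p$ and $\hat p$ therefore differ by at most $\zeta(\bar L+1)$. By the drift bound, this policy takes at most $\hat L$ expected steps under $\hat p$. So $(\mathcal K,\hat L)$ is admissible for $\hat p$, and Theorem 2(a) bounds the size.

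**Full tables.** Now let $\pi_g$ be the optimal restricted policy under $\hat p$. The same argument, with the two kernels exchanged, bounds its true hitting time by $\hat L/(1-\zeta(\hat L+1))\le\hat L/(1-2\kappa)$.

**Legs.** Consider a stored leg, with parameters $\hat h,\hat\ell$ under $\hat p$ and $h,\ell$ under $p$. Treat its starting state as a separate copy, so that every arrival outside $D$ is terminal.

Its expected remaining length under $\hat p$ lies in $[0,\hat L+1]$ and vanishes outside $\mathcal K$. The drift bound gives $\ell\le\hat\ell/(1-2\kappa)$.

Its true success probability, as a function of the current state, lies in $[0,1]$ and vanishes outside $\mathcal K$. Along a leg run under $\hat p$, each step changes the conditional expectation of this function by at most $\zeta$. Hence $\hat h\le h+\zeta\hat\ell$. Eq. 2 under $\hat p$ gives $\hat\ell\le(\hat L+1)^2\hat h$, so $h\ge(1-2\kappa)\hat h$. Consequently

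$$\frac{\hat L+\ell}{h}\le(1-2\kappa)^{-2}\,\hat L(\hat L+1).$$

The induction of A.2 now applies in the true MDP. Each rank contributes a factor of at most $(1-2\kappa)^{-2}(\hat L+1)\le(1-2\kappa)^{-3}(\bar L+1)$. ∎

### D.2 Proof of Corollary 3

Choose any state as $s_0$, and take $\mathcal K=\mathcal S$ and $\lambda\equiv\Delta$. No state lies outside $\mathcal K_g$, so Lemma 1 holds without Assumption 1. Store an optimal policy for returning to $s_0$, which adds $n$ entries. Run it once at the start, and again wherever `Relay` would play RESET.

Let $U(g)$ now be $\Delta$ plus the expected duration of $\mathrm{Reach}(g)$. It bounds the travel time to $g$ from any state. As in Eq. 3, we have $U(g)\le(U(x)+\ell)/h$ for the parent $x$. Moreover $U(s_0)=\Delta$, and $U(g)\le2\Delta$ when $r(g)=k$. The induction of A.2 gives $U(g)\le2\Delta(\Delta+1)^{k-r(g)}$ for all $g\neq s_0$. ∎
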